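\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sh}{\operatorname{sh}}

\title{Sample Variance Penalization Learns at the Rate of Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample variance penalization can have an excess risk of order $1/n$ when the
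loss of an optimal hypothesis has zero variance. We determine, up to
logarithmic factors, which classes admit this rate and what the best rate is
for all the others. For every convex class the minimax excess risk at zero
variance is $D_n/n$, where $D_n$ is the {\em combinatorial discrepancy} of the
class: its Rademacher complexity with the average over signs replaced by the
minimum. We also find the minimax rate of every class at every level of the
variance. For convex classes whose discrepancy grows like $n^a$, $0<a<1/2$, the
bounds match up to constants, and at small variance they are polynomially
faster than those obtained from local Rademacher complexities. A convex form of
sample variance penalization attains these rates, and its average over
subsamples attains them for general convex losses in any geometry. For
non-convex classes the discrepancy rate is reached with polynomially many calls
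to weighted empirical risk minimization, and in general no number of such calls
does substantially better. We close with an application to numerical
integration.
\end{abstract}

\section{Introduction}

The usual measure of the difficulty of a learning problem is the ability of the
hypothesis class to correlate with random signs. In this paper we show that
another quantity takes over when the loss of an optimal hypothesis has small
variance. What matters then is the ability of the class to correlate with the
signs which are {\em hardest} for it. This quantity is the subject of
discrepancy theory, and it is often much smaller.

We first recall the known bounds. Let $\cF$ be a class of loss functions
$f:\cZ\to[0,1]$ and let $\bZ=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample from a law
$\mu$. We write $P(f,\mu)$ and $V(f,\mu)$ for the mean and variance of $f$, and
$P_n(f,\bZ)$ and $V_n(f,\bZ)$ for its sample mean and unbiased sample variance.
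Empirical risk minimization (ERM) has the following guarantee (see
\cite{BM02}).

\begin{theorem}[Rademacher bound]
If $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs, then
\[
\E P(ERM(\bZ),\mu)-\inf_{f\in\cF}P(f,\mu)\le
\frac2n\sup_{\mathbf z\in\cZ^n}\E_\epsilon\sup_{f\in\cF}\sum_i\epsilon_if(z_i).
\]
\end{theorem}

For a class with more than one member the right side is at least of order
$1/\sqrt n$. Maurer and Pontil \cite{MP} introduced {\em sample variance
penalization} (SVP), which minimizes $P_n(f,\bZ)+\lambda\sqrt{V_n(f,\bZ)/n}$,
and showed that it can be much faster. Their result uses the largest number
$\mathcal N_\infty(1/n,\cF,2n)$ of balls of radius $1/n$ needed to cover $\cF$
in the maximum norm on $2n$ points.

\begin{theorem}[Maurer and Pontil]\label{thm:mp}
Let $\Lambda=\ln(30\,\mathcal N_\infty(1/n,\cF,2n)/\delta)$,
$\lambda=\sqrt{18\Lambda}$ and $f^*\in\cF$. With probability at least
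$1-\delta$,
\[
P(SVP_\lambda(\bZ),\mu)-P(f^*,\mu)\le
\sqrt{\frac{32V(f^*,\mu)\Lambda}{n}}+\frac{22\Lambda}{n-1}.
\]
\end{theorem}

So a finite class with an optimal member of zero variance is learned at the
rate $1/n$, however large the optimal risk may be. An example in \cite{MP}
shows that ERM can remain at $1/\sqrt n$ in this situation.

For rich classes Theorem \ref{thm:mp} gives nothing. Already for monotone
functions on the line $\Lambda$ is of order $n$. Later work replaced the
covering number by local Rademacher complexities \cite{DN,FS,XZ}. The sharpest
of these results is due to Xu and Zeevi \cite{XZ}. If the $L_2$ entropy of the
class at scale $t$ is $O(t^{-p})$, $0<p<2$, and the optimal loss has variance
$\sigma^2$, their bound is of order
\begin{equation}\label{eq:xz}
\frac{\sigma^{1-p/2}}{\sqrt n}+n^{-2/(2+p)} .
\end{equation}
The second term is the fixed point of the localization argument, and it stays
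when the variance vanishes.

This leaves open how much a small variance is really worth. Is the fixed point
a true obstacle? Which classes can be learned at the rate $1/n$? There is also
the problem of implementing SVP, which was posed in \cite{MP}. Duchi and
Namkoong \cite{DN} gave a convex surrogate for convex losses. What can be
achieved for a general class, if all we can do is minimize weighted empirical
risks?

\subsection{Main results}

Let $\cH$ be a class of predictors $h:\cX\to[0,1]$. To fix the scale we assume
throughout that two members of $\cH$ differ by at least $1/2$ at some point. A
loss $L:\cH\times\cZ\to[0,1]$ is {\em admissible} if it is of one of the
following two kinds.

\begin{itemize}
\item A {\em Lipschitz loss} has the form $L(h,z)=\ell_z(h(x_z))$, where the
observation $z$ determines a point $x_z\in\cX$ and a $1$-Lipschitz function
$\ell_z:[0,1]\to[0,1]$. The choice $L(h,z)=h(z)$ gives the setting above, with
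$\cH=\cF$.
\item A {\em convex loss} is defined on a convex class $\cH$, and for all
$z\in\cZ$ and $g\in\cH$ there are $x\in\cX$ and $\alpha\in[-1,1]$ such that
\begin{equation}\label{eq:subgradient}
L(h,z)\ge L(g,z)+\alpha\,(h(x)-g(x)),\quad\forall h\in\cH .
\end{equation}
Up to scaling, this is stochastic convex optimization in an arbitrary geometry:
$\cH$ is the feasible set and $\cX$ is the set of possible subgradients. The
empirical risks of such a loss need not converge uniformly \cite{SSSS}.
\end{itemize}

Write $P(h,\mu)$ and $V(h,\mu)$ for the mean and variance of $L(h,Z)$. For
$\sigma\in[0,1]$ we study the minimax excess risk
\[
\cE_n(\cH,\sigma)=\sup_L\,\inf_{\hat h}\,\sup_\mu\,
\Big(\E P(\hat h(\bZ),\mu)-\min_{h\in\cH}P(h,\mu)\Big).
\]
Here $L$ is admissible, $\hat h$ is any algorithm, and $\mu$ ranges over the
laws for which some risk minimizer $h^*\in\cH$ has $V(h^*,\mu)\le\sigma^2$.

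For $\bx\in\cX^k$ and $\xi\in\R^k$ put
\[
\|\xi\|_{\bx}=\frac12\sup_{h,h'\in\cH}\sum_i\xi_i\,(h(x_i)-h'(x_i)).
\]
The average of $\|\epsilon\|_\bx$ over all sign vectors is the unnormalized
Rademacher complexity. The {\em discrepancy} takes the minimum instead,
\[
D_n=D_n(\cH)=\max_{k\le n}\ \sup_{\bx\in\cX^k}\
\min_{\epsilon\in\{-1,1\}^k}\|\epsilon\|_\bx .
\]
It does not change when $\cH$ is replaced by its convex hull. If $0\in\cH$ it
is within a factor two of the usual definition, which has
$\sup_h|\sum_i\epsilon_ih(x_i)|$ in place of $\|\epsilon\|_\bx$. Our main
result is the following.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that for every convex class $\cH$
and every $n\ge3$
\[
\frac{c}{\ln n}\,\frac{D_n}{n}\ \le\ \cE_n(\cH,0)\ \le\ C\ln^3n\ \frac{D_n}{n}.
\]
Suppose moreover that $k^a/A\le D_k\le Ak^a$ for all $k$, where $0<a<1/2$, and
put $p=1/(1-a)$. Then for all $\sigma\in[0,1]$, up to factors depending only on
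$a$ and $A$,
\begin{equation}\label{eq:exact}
\cE_n(\cH,\sigma)\ \asymp\ \frac{\sigma^{1-p/2}}{\sqrt n}+n^{-1/p}.
\end{equation}
\end{theorem}

Thus a convex class has the rate $1/n$, up to logarithms, if and only if its
discrepancy is polylogarithmic. Comparing (\ref{eq:exact}) with (\ref{eq:xz})
we see that the variance term of \cite{XZ} is optimal, while the fixed point is
too large by a power of $n$.

Known theorems on discrepancy now become theorems on learning.

\begin{itemize}
\item {\em Threshold networks.} Let $\cH$ be the convex hull of the indicators
of halfspaces in $\R^d$, for fixed $d\ge2$. Then $D_n\asymp n^{1/2-1/(2d)}$
\cite{Alexander,Matousek}, so
\[
\cE_n(\cH,\sigma)\asymp\sigma^{1/(d+1)}n^{-1/2}+n^{-1/2-1/(2d)}.
\]
In the plane the rate at zero variance is exactly $n^{-3/4}$, where
(\ref{eq:xz}) gives $n^{-3/5}$.
\item {\em Ensembles of boxes.} For the convex hull of the indicators of
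axis-parallel boxes in $\R^d$, with $d$ fixed, we have $D_n=O(\ln^{d-1/2}n)$
\cite{Nikolov}. The rate at zero variance is $1/n$ up to logarithms. The class
has entropy at least of order $1/t$, so (\ref{eq:xz}) gives no better than
$n^{-2/3}$.
\item {\em Optimization over the $\ell_1$ ball.} Consider convex losses on the
unit ball of $\ell_1^d$ which are Lipschitz in the Euclidean norm. Bounding
$D_n$ is the Koml\'os problem, and $D_n=O(\sqrt{\ln n})$ in every dimension
\cite{Banaszczyk}. The rate at zero variance is $1/n$ up to powers of $\ln n$.
It does not depend on $d$, and no smoothness or strong convexity is needed.
\end{itemize}

Theorem \ref{thm:main} is derived from a formula which is valid for every class
and every variance. Points $x_1,\dots,x_k$ are {\em $\gamma$-shattered}, for
$\gamma>0$, if there are levels $r_i$ such that for every
$\epsilon\in\{-1,1\}^k$ some $h\in\cH$ has $\epsilon_i(h(x_i)-r_i)\ge\gamma$
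for all $i$. Let $\fat(\gamma)$ be the largest number of such points, and let
$\gamma_k=\sup\{\gamma:\fat(\gamma)\ge k\}$, with $\sup\emptyset=0$. Define
\[
\rho_n(\sigma)=\rho_n(\cH,\sigma)=\max_{1\le k\le n}
\Big(\frac{k\gamma_k}{n}+\sqrt{\frac kn}\,\min\{\sigma,\gamma_k\}\Big).
\]

\begin{theorem}\label{thm:minimax}
For every class $\cH$, $n\ge3$ and $\sigma\in[0,1]$,
\[
\frac1{12}\,\rho_n(\sigma)\le\cE_n(\cH,\sigma)\le C\rho_n(\sigma)\ln^3n .
\]
The upper bound is attained by an algorithm which does not know $\sigma$.
\end{theorem}

The upper bounds rest on an empirical Bernstein bound without a fixed point. To
treat both of our cases together we let $\psi_n$ denote either of the functions
\begin{equation}\label{eq:psi}
\psi_n(\sigma)=\rho_n(\sigma)\ln^3n\qquad\text{or}\qquad
\psi_n(\sigma)=\frac{\sigma^{1-p/2}}{\sqrt n}+n^{-1/p}.
\end{equation}
The first choice is allowed for every class. The second is allowed if
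\begin{equation}\label{eq:power}
\gamma_k\le Ak^{-1/p}\ \text{ for all }k,\qquad 1<p<2.
\end{equation}
This condition follows from $D_k\le Ak^a$. It is equivalent to the bound
$O(t^{-p})$ on the $L_2$ entropy, uniformly over all probability measures
\cite{RV}.

\begin{theorem}\label{thm:eb}
Let $L$ be a Lipschitz loss, $\cF=\{L(h,\cdot):h\in\cH\}$, $n\ge2$ and
$\delta\in(0,1)$. With probability at least $1-\delta$, for all $f\in\cF$,
\[
P(f,\mu)-P_n(f,\bZ)\le C\Big(\psi_n\big(\sqrt{V_n(f,\bZ)}\big)
+\sqrt{\frac{V_n(f,\bZ)\ln(2/\delta)}{n}}+\frac{\ln(2/\delta)}{n}\Big).
\]
On the same event the inequality holds for all the functions $\max\{f,b\}$ with
$f\in\cF$ and $b\in[0,1]$.
\end{theorem}

Our last main result concerns implementation. A call to {\em weighted ERM}
takes a probability vector $w\in\R^n$ and returns a minimizer of
$\sum_iw_if(Z_i)$ over $\cF$. A mixture of members of $\cF$ is the loss of a
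randomized hypothesis.

\begin{theorem}\label{thm:oracle}
Let $\cH=\cF$ be any class, not necessarily convex, and let $n\ge2$.

(i) With $O(n^3\ln n)$ calls to weighted ERM one can compute a mixture $\hat f$
such that for every $\mu$ and every $f^*\in\cF$
\[
\E P(\hat f,\mu)-P(f^*,\mu)\le C\rho_n\big(\conv\cF,\sqrt{V(f^*,\mu)}\big)\ln^3n .
\]
If $V(f^*,\mu)=0$ the right side is at most $CD_n(\cF)(\ln^3n)/n$.

(ii) Suppose that $\cF$ contains the constants $0$ and $1$. Then there are a
law $\mu$ and a class $\cF'$, with $|\cF'|\le|\cF|^2+1$ and
$D_k(\cF')\le2D_k(\cF)$ for all $k$, such that an optimal member of $\cF'$ has
zero variance and the following holds with probability at least $3/4$. Every
mixture of weighted empirical risk minimizers over $\cF'$ has excess risk at
least $(cD_n(\cF)/\ln n-1)/(40n)$.
\end{theorem}

Discrepancy has entered learning theory before as a bound on the size of
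coresets \cite{KL}, where one is free to choose the points. Here the sample is
random and the algorithm never computes a coloring. Mendelson \cite{Mendelson}
studied the gap between discrepancy and Rademacher averages, and recorded the
lower bound on discrepancy by shattering. The converse which we need is in the
spirit of the volumetric characterization of hereditary discrepancy in
\cite{DNTT}. Other ingredients are credited where they are used.

Section \ref{sec:disc} relates discrepancy to shattering, and Section
\ref{sec:eb} contains the proof of Theorem \ref{thm:eb}. The algorithm and the
proofs of Theorems \ref{thm:main} and \ref{thm:minimax} are in Section
\ref{sec:svp}. We prove Theorem \ref{thm:oracle} in Section \ref{sec:oracle}
and turn to numerical integration in Section \ref{sec:quad}.

\subsection{Notation}

For $y\in\R^n$ let $P_n(y)=\frac1n\sum_iy_i$ and
$V_n(y)=\frac1{n-1}\sum_i(y_i-P_n(y))^2$. We write $y\vee b$ for the vector
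with coordinates $\max\{y_i,b\}$, $y_T$ for the restriction of $y$ to an index
set $T$, and $|y|$ for the Euclidean norm. The vector of losses of $h$ on a
sample is $L(h,\bZ)$, and $\cH(\bx)=\{(h(x_i))_i:h\in\cH\}$. We put
\[
B_n=n\rho_n(0)=\max_{k\le n}k\gamma_k,\qquad t_j=(2/3)^j .
\]
Our normalization gives $1/4\le\gamma_1\le1/2$, and hence
\begin{equation}\label{eq:floor}
\rho_n(\sigma)\ge\frac1{4n}+\frac{\sigma}{4\sqrt n},\qquad\sigma\in[0,1].
\end{equation}
The letters $c$ and $C$ denote positive constants which may change from line to
line. They are universal, except that they may depend on $p$ and $A$ when
(\ref{eq:power}) is used. All suprema and selections are assumed to be
measurable.

\section{Discrepancy and shattering}\label{sec:disc}

In this section we show that $B_n$ and $D_n$ nearly agree for convex classes.
We begin with a covering estimate of the type introduced in \cite{ABCH}. We
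need it without a factor $\ln(1/t)$, so we include a proof. The halving
argument is that of Alon, Hanneke, Holzman and Moran \cite{AHHM}. For
$0<v\le N$ put
\[
\varphi_N(v)=2v\ln^2(e^2N/v).
\]
This function increases, and $\varphi_N(v)/v$ decreases. Summing a geometric
series we find that, for $K\ge1$, $0<q<1$ and $v,v_1,\dots,v_j\in(0,N]$,
\begin{equation}\label{eq:geometric}
v_l\le Kvq^{j-l}\ \text{ for all }l\le j\quad\Longrightarrow\quad
\sum_{l=1}^j\varphi_N(v_l)\le C(K,q)\,\varphi_N(v).
\end{equation}

\begin{lemma}\label{lem:partition}
Let $\bx\in\cX^N$ and $v_j=\min\{N,\fat(t_j/4)\}$. There are nested partitions
$\{\cH\}=\Pi_0,\Pi_1,\dots$ of $\cH$ such that two functions in the same cell
of $\Pi_j$ differ by at most $t_j$ at every $x_i$, and
\[
\ln|\Pi_j|\le\sum_{l=1}^j\varphi_N(v_l).
\]
\end{lemma}

\begin{proof}
We show how to split a cell of $\Pi_{j-1}$. Write $t=t_{j-1}$ and $v=v_j\ge1$.
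On the cell the values $h(x_i)$ lie in an interval $[b_i,b_i+t]$. Assign to $h$
the word in $\{0,1,*\}^N$ whose $i$-th letter is $0$ if $h(x_i)<b_i+t/3$, is
$1$ if $h(x_i)>b_i+2t/3$, and is $*$ otherwise.

For a family $\cW$ of words let $\sh(\cW)$ be the number of index sets $I$ such
that every element of $\{0,1\}^I$ is the restriction of a word in $\cW$. For
the family of all words of the cell, such a set of points is $t/6$-shattered.
Since $t/6=t_j/4$ we obtain $\sh(\cW)\le2^M$, where
\[
M=\log_2\sum_{m\le v}\binom Nm,\qquad v\le M\le\min\{N,v\log_2(eN/v)\}.
\]
If $\cW_0$ and $\cW_1$ consist of the words of a family $\cW$ with $i$-th
letter $0$ and $1$, then $\sh(\cW)\ge\sh(\cW_0)+\sh(\cW_1)$. Indeed, a set
counted on the right does not contain $i$, and if $I$ is counted twice then
$I\cup\{i\}$ is also counted on the left.

We turn each word into a binary word by going through $i=1,\dots,N$, starting
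with the family of all words of the cell. At position $i$ let $y\in\{0,1\}$
maximize $\sh(\cW_y)$ for the current family $\cW$, with ties broken in favor
of $0$. If the letter of our word is $1-y$, write $1-y$ and replace $\cW$ by
$\cW_{1-y}$. Otherwise write $y$ and keep $\cW$. A replacement at least halves
$\sh(\cW)$, which stays positive because $\cW$ contains our word. So there are
at most $M$ replacements, and their positions determine the output. The
logarithm of the number of outputs is therefore at most
$M\ln(eN/M)\le\varphi_N(v)$.

Split the cell according to the output. An output letter $1$ implies
$h(x_i)\ge b_i+t/3$, and an output letter $0$ implies $h(x_i)\le b_i+2t/3$. The
new cells thus have diameter at most $2t/3=t_j$.
\end{proof}

We use two results from convex geometry. The inequality of Bourgain and Milman
\cite{BoMi} states that a symmetric convex body $K\subset\R^k$ and its polar
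satisfy $\vol(K)\vol(K^\circ)\ge(c/k)^k$. The other result is a partial
coloring theorem of Reis and Rothvoss \cite[Theorem 6]{RR}.

\begin{theorem}\label{thm:rr}
For every $\alpha>0$ there is $C(\alpha)$ with the following property. If a
symmetric convex set $Q\subseteq\R^k$ has standard Gaussian measure at least
$e^{-\alpha k}$ and $y\in[-1,1]^k$, then there is $\xi\in C(\alpha)Q$ such that
$y+\xi\in[-1,1]^k$ and at least $k/2$ coordinates of $y+\xi$ are $\pm1$.
\end{theorem}

\begin{proposition}\label{prop:disc}
(i) For every class $B_n\le D_n$.

(ii) If $\cH$ is convex then
$D_n\le C\sum_{0\le j\le\log_2n}B_{\lfloor n/2^j\rfloor}$. In particular
$D_n\le CB_n\ln n$ for $n\ge2$.

(iii) If $\cH$ is convex and $k^a/A\le D_k\le Ak^a$ for all $k$, where
$0<a<1/2$, then $ck^{a-1}\le\gamma_k\le Ak^{a-1}$ for all $k$, with $c=c(a,A)$.
\end{proposition}

\begin{proof}
(i) Let $\bx$ consist of $k$ points which are $\gamma$-shattered. The functions
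which realize $\epsilon$ and $-\epsilon$ show that
$\|\epsilon\|_\bx\ge k\gamma$ for every sign vector $\epsilon$.

(ii) Fix $\bx\in\cX^k$ and put $t=B_k/k\in(0,1/2]$. Let $J$ be the last index
with $t_J\ge t$, so that $t_J\le3t/2$. In Lemma \ref{lem:partition}, with
$N=k$, we have $v_lt_l/4\le B_k$, and hence $v_l\le4k(2/3)^{J-l}$ for $l\le J$.
By (\ref{eq:geometric}) the set $\cH(\bx)$ is covered by $e^{Ck}$ cubes of side
$3t/2$. Let $K$ be the closure of
\[
\tfrac12\big(\cH(\bx)-\cH(\bx)\big)+[-t,t]^k .
\]
This is a symmetric convex body, and it is covered by $e^{2Ck}$ cubes of side
$7t/2$. So $\vol(K)\le(Ct)^k$, and by the Bourgain--Milman inequality the set
\[
Q=tkK^\circ=\{\xi:\|\xi\|_\bx+t\|\xi\|_1\le tk\}
\]
has volume at least $c^k$.

The cubes of the unit grid which meet $Q$ lie in the $\ell_1$ ball of radius
$2k$, whose volume is at most $(4e)^k$. Hence, with $U=[-1/2,1/2]^k$, some
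translate $U+y$ meets $Q$ in volume at least $c^k$. By symmetry and convexity
\[
Q\cap U\supseteq\tfrac12\big(Q\cap(U+y)\big)+\tfrac12\big(Q\cap(U-y)\big),
\]
so the Brunn--Minkowski inequality gives $\vol(Q\cap U)\ge c^k$. It follows
that $Q$ has Gaussian measure at least $e^{-\alpha k}$ with a universal
$\alpha$. By Theorem \ref{thm:rr} any point of $[-1,1]^k$ can be moved, by a
vector $\xi$ with $\|\xi\|_\bx\le CB_k$, to a point of the cube with at least
half of its coordinates equal to $\pm1$.

Given at most $n$ points, start at the origin and apply this step repeatedly to
the coordinates which are not yet $\pm1$. After $j$ steps at most
$\lfloor n/2^j\rfloor$ of them remain. The triangle inequality and the
monotonicity of $B_k$ give (ii).

(iii) The upper bound follows from (i). By (i) and (ii), for any $m\ge1$,
\[
n^a/A\le D_n\le CmB_n+CA\sum_{j\ge m}(n/2^j)^a .
\]
For a large enough $m=m(a,A)$ this gives $B_n\ge c_1n^a$. So for every $n$
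there is $k\le n$ with $c_1n^a\le k\gamma_k\le Ak^a$, which forces $k\ge c_2n$.
Given $k_0$, apply this with $n=\lceil k_0/c_2\rceil$. Then $k\ge k_0$ and
$\gamma_{k_0}\ge\gamma_k\ge c_1n^{a-1}\ge ck_0^{a-1}$.
\end{proof}

We record one more consequence of convexity.

\begin{lemma}\label{lem:cube}
If $\cH$ is convex and $\bx\in\cX^k$ is $\gamma$-shattered with levels $r$,
then $\cH(\bx)\supseteq r+[-\gamma,\gamma]^k$.
\end{lemma}

\begin{proof}
The $2^k$ vectors which realize the sign patterns have a compact convex hull.
Its support function at $\xi$ is at least
$\langle r,\xi\rangle+\gamma\|\xi\|_1$, which is the support function of the
cube.
\end{proof}

\section{Empirical Bernstein bounds for function classes of small discrepancy}
\label{sec:eb}

We now prove Theorem \ref{thm:eb}. The fixed point in (\ref{eq:xz}) arises when
sample variances are compared with true variances uniformly over the class. We
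never make this comparison. We use chaining in two metrics, a classical device
\cite{Talagrand}, and apply an empirical Bernstein bound to each link
separately. The links are chosen so that their norm {\em on the observed
sample} is at most twice that of the function being approximated.

We work on a fixed double sample. Let $T$ contain one index from each pair
$\{i,n+i\}$, chosen uniformly and independently. For $u\in\R^{2n}$ put
\[
\Delta(u)=P_n(u_{T^c})-P_n(u_T),\quad
\|u\|_T^2=\frac1n\sum_{i\in T}u_i^2,\quad
\|u\|_2^2=\frac1n\sum_{i=1}^{2n}u_i^2 .
\]

\begin{lemma}\label{lem:single}
For fixed $u\in\R^{2n}$ and $s>0$, with probability at least $1-2e^{-s}$,
\[
\Delta(u)\le3\|u\|_T\sqrt{s/n}+4\|u\|_\infty\,s/n .
\]
\end{lemma}

\begin{proof}
The variable $n\Delta(u)$ is a sum of the numbers $u_i-u_{n+i}$ with
independent signs. By Hoeffding's inequality
$\Delta(u)\le2\|u\|_2\sqrt{s/n}$ with probability at least $1-e^{-s}$. The same
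bound for the vector $(u_i^2)$ gives
\[
\|u\|_2^2-2\|u\|_T^2\le2\|u\|_\infty\|u\|_2\sqrt{s/n},
\]
and hence $\|u\|_2\le\sqrt2\|u\|_T+2\|u\|_\infty\sqrt{s/n}$. Substitute this in
the first bound.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $G$ be a family of vectors in $[-1,1]^{2n}$, with nested partitions
$\{G\}=\Pi_0,\dots,\Pi_J$. Suppose that the cells of $\Pi_j$ have diameter at
most $d_j$ in $\|\cdot\|_\infty$ and at most $u_j$ in $\|\cdot\|_2$. Suppose
also that $\ln|\Pi_j|\le H_j$, where $0=H_0\le H_1\le\dots$ and $H_j\ge j$. Put
\[
\Psi(\sigma)=d_J+\sum_{j=1}^J\Big(\min\{\sigma,u_{j-1}\}\sqrt{\frac{H_j}n}
+\frac{d_{j-1}H_j}n\Big).
\]
Then for $s\ge1$, with probability at least $1-e^{-s}$,
\[
\Delta(g)\le C\Big(\Psi(\|g\|_T)+\|g\|_T\sqrt{s/n}+s/n\Big),\quad\forall g\in G.
\]
\end{lemma}

\begin{proof}
Give each cell $E$ two representatives, both independent of $T$. The first is
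any member of $E$. The second is the point $e$ nearest to the origin in the
smallest closed axis-parallel box containing $E$. For $g\in E$ each $e_i$ lies
between $0$ and $g_i$, so $\|g-e\|_T\le\|g\|_T$ whatever $T$ may be.

A {\em link} at level $j$ is a representative of a cell of $\Pi_j$ minus a
representative of its parent. There are at most $4e^{H_j}$ links at level $j$.
Each has maximum norm at most $d_{j-1}$, because both of its ends lie in the
box of the parent.

Let $m\le J$ be the last index with $H_m\le s$. Apply Lemma \ref{lem:single}
with parameter $6s$ to all representatives at level $m$, and with parameter
$6H_j$ to all links at each level $j>m$. The probability that one of these
bounds fails is at most
\[
4e^{-5s}+\sum_{j>m}8e^{-5H_j}\le
e^{-s}\Big(4e^{-4}+8\sum_{j\ge1}e^{-4j}\Big)\le e^{-s}.
\]

Suppose that they all hold, and let $g\in G$ and $\sigma=\|g\|_T$. Of the two
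representatives of the cell of $g$ in $\Pi_j$, let $g_j$ be the one closer to
$g$ in $\|\cdot\|_T$. Then $\|g-g_j\|_T$ is at most $\sigma$, and it is also at
most the $\|\cdot\|_2$-diameter of the cell. Therefore
\[
\|g_m\|_T\le2\sigma,\qquad\|g_j-g_{j-1}\|_T\le2\min\{\sigma,u_{j-1}\}.
\]
Also $\|g_m\|_\infty\le1$ and $\Delta(g-g_J)\le2d_J$. The claim follows by
adding the bounds for the terms of
\[
\Delta(g)=\Delta(g_m)+\sum_{j=m+1}^J\Delta(g_j-g_{j-1})+\Delta(g-g_J).\qedhere
\]
\end{proof}

With $\psi_n$ as in (\ref{eq:psi}) and a sufficiently large constant $C_0$,
define
\[
\Phi_s(\sigma)=C_0\big(\psi_n(\sigma)+\sigma\sqrt{s/n}+s/n\big).
\]

\begin{proposition}\label{prop:double}
Let $n\ge2$. Fix $\bx\in\cX^{2n}$ and $1$-Lipschitz functions
$\ell_1,\dots,\ell_{2n}:[0,1]\to[0,1]$, and write
$\ell(h)=(\ell_i(h(x_i)))_{i\le2n}$. For $s\ge1$, with probability at least
$1-e^{-s}$, all vectors $y=\ell(h)\vee b$ with $h\in\cH$ and $b\in[0,1]$
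satisfy
\[
P_n(y_{T^c})-P_n(y_T)\le\Phi_s\big(\sqrt{V_n(y_T)}\big).
\]
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:chain} to the vectors $g=(\ell(h)\vee b)-b'$, indexed
by $(h,b,b')\in\cH\times[0,1]^2$. The choice $b'=P_n(y_T)$ gives
$\Delta(g)=\Delta(y)$ and $\|g\|_T\le\sqrt{V_n(y_T)}\le1$. So it suffices to
find partitions with $\Psi\le C\psi_n$ on $[0,1]$. At level $j$ we combine a
partition of $\cH$ with the dyadic partition of $[0,1]^2$ into squares of side
$2^{-j}$. Each coordinate $g_i$ is $1$-Lipschitz in each of $h(x_i)$, $b$ and
$b'$.

{\em The general case.} Take the partitions of Lemma \ref{lem:partition} with
$N=2n$, and let $J$ be the first index with $t_J\le1/n$. Then $J\le C\ln n$.
Since $1\le v_1\le v_2\le\dots$, we may take
\[
d_j=u_j=Ct_j,\qquad H_j=C\ln^2n\sum_{l=1}^jv_l\le CJv_j\ln^2n .
\]
For $k=\lceil v_l/2\rceil\le n$ we have $\gamma_k\ge t_l/4$, so that
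\[
\frac{t_lv_l}n+\sqrt{\frac{v_l}n}\min\{\sigma,t_l\}\le8\rho_n(\sigma).
\]
The square-root terms of $\Psi$ therefore add up to at most
$CJ^{3/2}\rho_n(\sigma)\ln n$. Because $\sum_{j\ge l}t_j\le3t_l$, the terms
$d_{j-1}H_j/n$ add up to at most
$C\ln^2n\sum_lt_lv_l/n\le CJ\rho_n(\sigma)\ln^2n$. Finally
$d_J\le C\rho_n(\sigma)$ by (\ref{eq:floor}).

{\em The case (\ref{eq:power}).} Now $\fat(t)\le(A/t)^p$ for all $t>0$. Let
$J=\lfloor\log_2n\rfloor$. For each $k=2^j$, $1\le j\le J$, we construct two
partitions of $\cH$ with at most $e^{Ck}$ cells.

Rudelson and Vershynin \cite[Section 5]{RV} prove that under this bound on
$\fat$ the class can be covered by $\exp(Ct^{-p})$ balls of radius $t$ in
$L_2(\nu)$, for every probability measure $\nu$. This gives a first partition,
whose cells have $\|\cdot\|_2$-diameter at most $Ck^{-1/p}$ on $\bx$.

For the second put $\Lambda_k=\ln(en/k)$ and $t=(\Lambda_k^2/k)^{1/p}$. If
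$t\ge1$ take the trivial partition. Otherwise take $\Pi_i$ from Lemma
\ref{lem:partition}, where $i$ is the last index with $t_i\ge t$. We have
$v_l\le(4A)^p(k/\Lambda_k^2)(2/3)^{p(i-l)}$ for $l\le i$, so
(\ref{eq:geometric}) gives
$\ln|\Pi_i|\le C\varphi_{2n}(k/\Lambda_k^2)\le Ck$. In both cases the cells
have $\|\cdot\|_\infty$-diameter at most $3t/2$ on $\bx$.

At level $j$ use the common refinement of these partitions for $k\le2^j$. Then
we may take $H_j=C2^j$ for $j\ge1$, and
\[
u_j=C2^{-j/p},\qquad d_j=C2^{-j/p}\ln^2(en/2^j).
\]
Since $p<2$ we have $\sum_j2^{j/2}\min\{\sigma,2^{-j/p}\}\le C\sigma^{1-p/2}$.
Since $p>1$ we have $\sum_{j\le J}2^{j(1-1/p)}\ln^2(en/2^j)\le Cn^{1-1/p}$.
Together with $d_J\le Cn^{-1/p}$ this gives $\Psi\le C\psi_n$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:eb}.}
Feige's inequality \cite{Feige} states that a sum of independent nonnegative
random variables, each of mean at most $1$, is less than its expectation plus
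$1$ with probability at least $1/13$. Let $\bZ'$ be an independent copy of
$\bZ$. For any fixed $f:\cZ\to[0,1]$ the inequality, applied to the variables
$1-f(Z_i')$, gives $P_n(f,\bZ')\ge P(f,\mu)-1/n$ with probability at least
$1/13$.

Let $f$ range over the functions $\max\{L(h,\cdot),b\}$, which include the
members of $\cF$. Conditioning on $\bZ$ we obtain
\begin{multline*}
\Pr\Big\{\exists f:P(f,\mu)-P_n(f,\bZ)>
\Phi_s\big(\sqrt{V_n(f,\bZ)}\big)+1/n\Big\}\\
\le13\Pr\Big\{\exists f:P_n(f,\bZ')-P_n(f,\bZ)>
\Phi_s\big(\sqrt{V_n(f,\bZ)}\big)\Big\}.
\end{multline*}
The law of $(\bZ,\bZ')$ is invariant under exchanges of $Z_i$ and $Z_i'$. By
Proposition \ref{prop:double} the right side is therefore at most $13e^{-s}$.
Take $s=\ln(13/\delta)$. \qed

\section{Sample variance penalization versus the best possible algorithm}
\label{sec:svp}

We use SVP in the convex form proposed by Duchi and Namkoong \cite{DN}. Let
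$W_\lambda$ be the set of probability vectors $w\in\R^n$ with
$|w-\mathbf 1/n|\le\lambda/\sqrt{n(n-1)}$, and put
\[
R_\lambda(y)=\max_{w\in W_\lambda}\langle w,y\rangle .
\]
This functional is convex, and nondecreasing in each coordinate. It is shown in
\cite{DN} to be within $O(\lambda^2/n)$ of the SVP objective. We need values of
$\lambda$ which exceed $\sqrt n$, so we use an exact formula instead.

\begin{lemma}\label{lem:dual}
For $y\in[0,1]^n$,
\[
R_\lambda(y)=\min_{b\in[0,1]}\Big(P_n(y\vee b)+\lambda\sqrt{V_n(y\vee b)/n}\Big).
\]
\end{lemma}

\begin{proof}
Define $W'$ like $W_\lambda$, but without the constraint $w\ge0$. The infimum
of $\langle w,g\rangle$ over $g\ge y$ is $\langle w,y\rangle$ if $w\ge0$, and
is $-\infty$ otherwise. By the minimax theorem
\[
R_\lambda(y)=\inf_{g\ge y}\max_{w\in W'}\langle w,g\rangle
=\inf_{g\ge y}\Big(P_n(g)+\lambda\sqrt{V_n(g)/n}\Big).
\]
Among the vectors $g\ge y$ with a given sum, the one of least Euclidean norm
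has the form $y\vee b$. Values $b<0$ give the same vector as $b=0$, and values
$b>1$ are worse than $b=1$.
\end{proof}

Fix $s\ge1$. Let $\tau$ range over the powers of two in $[1/n,1]$, and define
\begin{equation}\label{eq:objective}
\lambda(\tau)=\frac{\sqrt n\,\Phi_s(\tau)}{\tau},\qquad
U(y)=\min_\tau\big(R_{\lambda(\tau)}(y)+\Phi_s(\tau)\big).
\end{equation}
Given a sample $\bZ$ of size $n$, the algorithm returns a minimizer
$\hat h(\bZ)$ of $U(L(h,\bZ))$ over $\cH$, up to an additive error $1/n$. For a
convex loss this amounts to $O(\ln n)$ convex programs.

For general convex losses we add an averaging step, known as subagging
\cite{BY}. Given $2n-1$ observations, let $\bar h$ be the average of $\hat h$
over all subsamples of size $n$. The leave-one-out analysis below represents
$\bar h$ as a conditional expectation over random halves, as is done for binary
classifiers in \cite{MQZ}.

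\begin{theorem}\label{thm:excess}
Let $n\ge2$, $h^*\in\cH$ and $\bar\sigma=\max\{\sqrt{V(h^*,\mu)},1/n\}$. For a
Lipschitz loss
\[
\E P(\hat h,\mu)-P(h^*,\mu)\le4\Phi_s(\bar\sigma)+\frac1n+\frac{Ce^{-s}}{\sqrt n}.
\]
For a convex loss the same bound holds with $\bar h$ in place of $\hat h$.
\end{theorem}

\begin{proof}
The function $\Phi_s$ is nondecreasing and $\Phi_s(\sigma)/\sigma$ is
nonincreasing. Hence, for all $\sigma\ge0$ and all $\tau$,
\begin{equation}\label{eq:linear}
\Phi_s(\sigma)\le\Phi_s(\tau)+\lambda(\tau)\sigma/\sqrt n .
\end{equation}

We first show that $U$ nearly bounds the loss on a second sample. In the
setting of Proposition \ref{prop:double} let $\Xi$ be the positive part of
\[
\sup_{y=\ell(h)\vee b}\Big(\Delta(y)-\Phi_s\big(\sqrt{V_n(y_T)}\big)\Big).
\]
The proposition with $s+u$ in place of $s$ gives
$\Pr\{\Xi>C_0(\sqrt{u/n}+u/n)\}\le e^{-s-u}$ for all $u\ge0$. So
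$\E_T\Xi\le Ce^{-s}/\sqrt n$. For all $h$, $b$ and $\tau$, with
$y=\ell(h)\vee b$, inequality (\ref{eq:linear}) gives
\[
P_n(\ell(h)_{T^c})\le P_n(y_{T^c})\le
P_n(y_T)+\lambda(\tau)\sqrt{V_n(y_T)/n}+\Phi_s(\tau)+\Xi .
\]
Minimize over $b$ and $\tau$ and use Lemma \ref{lem:dual}. It follows that, for
any choice of predictors $h_T\in\cH$,
\begin{equation}\label{eq:test}
\E_TP_n(\ell(h_T)_{T^c})\le\E_TU(\ell(h_T)_T)+Ce^{-s}/\sqrt n .
\end{equation}
This holds for every pairing of the $2n$ indices. Averaging over the pairings
shows that it also holds when $T$ is a uniformly random subset of size $n$.

Next we bound the objective. Choose $\tau$ in the grid with
$\bar\sigma\le\tau\le2\bar\sigma$. Lemma \ref{lem:dual} with $b=0$ and the
inequality $\E\sqrt{V_n(L(h^*,\bZ))}\le\tau$ give
\begin{equation}\label{eq:train}
\E U(L(\hat h,\bZ))\le\E U(L(h^*,\bZ))+\frac1n
\le P(h^*,\mu)+4\Phi_s(\bar\sigma)+\frac1n .
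\end{equation}

Now let $Z_1,\dots,Z_{2n}$ be i.i.d., let $T$ be a uniformly random subset of
size $n$, and put $h_T=\hat h(\bZ_T)$. For a Lipschitz loss take $x_i=x_{Z_i}$
and $\ell_i=\ell_{Z_i}$. The expectation of the left side of (\ref{eq:test}) is
then $\E P(\hat h,\mu)$, and (\ref{eq:train}) completes the proof.

For a convex loss let $g_i=\E_T[h_T\mid i\notin T]\in\cH$. This is the output
$\bar h$ computed from all the observations except $Z_i$, so
$\E L(g_i,Z_i)=\E P(\bar h,\mu)$. Apply (\ref{eq:subgradient}) to $g_i$ and
$Z_i$ to obtain $x_i$ and $\alpha_i$. Let $\ell_i$ be the affine function
\[
a_i(t)=L(g_i,Z_i)+\alpha_i(t-g_i(x_i)),
\]
truncated to $[0,1]$. Then
\begin{equation}\label{eq:sandwich}
a_i(h(x_i))\le\ell_i(h(x_i))\le L(h,Z_i),\quad\forall h\in\cH .
\end{equation}
The points $x_i$ and the functions $\ell_i$ depend on all $2n$ observations,
but not on $T$. So (\ref{eq:test}) applies to them. Since $a_i$ is affine and
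$\Pr\{i\notin T\}=1/2$,
\begin{align*}
\frac1{2n}\sum_{i=1}^{2n}L(g_i,Z_i)
&=\frac1{2n}\sum_{i=1}^{2n}\E_T\big[a_i(h_T(x_i))\mid i\notin T\big]\\
&\le\E_TP_n(\ell(h_T)_{T^c})\\
&\le\E_TU(L(h_T,\bZ_T))+Ce^{-s}/\sqrt n .
\end{align*}
The last step uses (\ref{eq:test}), (\ref{eq:sandwich}) and the monotonicity of
$U$. Take expectations and use (\ref{eq:train}).
\end{proof}

For Lipschitz losses the monotonicity of $U$ was not needed, and the proof also
works with $b=0$ throughout. In this case the original SVP objective has the
same guarantee, with $\lambda$ selected as in (\ref{eq:objective}).

No such guarantee holds for ERM, because the example of \cite{MP} can be placed
in any class. Suppose for simplicity that the values $h(x)$ at some point have
a minimum $r$ and a maximum which is at least $r+1/2$. Take the loss
$(1+Y(h(x)-r))/2$, where $Y$ is a random sign with mean $1/\sqrt n$. The
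optimal loss is the constant $1/2$. The sample mean of $Y$ is negative with
probability bounded away from zero as $n\to\infty$, and then ERM has excess
risk at least $1/(4\sqrt n)$.

We now bound the performance of all algorithms from below, by the usual
hypercube constructions.

\begin{proposition}\label{prop:lower}
For every class $\cE_n(\cH,\sigma)\ge\rho_n(\sigma)/12$. This holds even for
randomized algorithms which may return any function on $\cX$. If $\cH$ is
convex it holds for the weighted absolute loss $\omega|h(x)-y|$,
$\omega\in\{0,1\}$.
\end{proposition}

\begin{proof}
We use observations $z=(x,y,\omega,I)$, where $I\subseteq[0,1]$ is a closed
interval, and the Lipschitz loss $\omega|\pi_I(h(x))-y|$, where $\pi_I$ is the
projection onto $I$. Let $x_1,\dots,x_k$ be $\gamma$-shattered with levels
$r_i$, where $k\le n$, and let $0<\beta\le\gamma$. The point $x_i$ always comes
with the interval $I_i=[r_i-\beta,r_i+\beta]$. For each $\theta\in\{-1,1\}^k$
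some $h_\theta\in\cH$ has $\pi_{I_i}(h_\theta(x_i))=r_i+\theta_i\beta$ for all
$i$. If $\cH$ is convex then, by Lemma \ref{lem:cube}, this is true without the
projections, and they can be omitted from all that follows. We draw $\theta$
uniformly at random.

First take $\beta=\gamma$. For each $i$ give probability $1/(2n)$ to the
observation with $x=x_i$, $y=r_i+\theta_i\gamma$ and $\omega=1$. Give the
remaining probability to a fixed observation with $\omega=0$. The loss of
$h_\theta$ is identically zero. With probability at least $1/2$ the $i$-th of
these observations does not occur in the sample, and then the expected loss of
any algorithm on it is at least $\gamma$. The expected excess risk is thus at
least $k\gamma/(4n)$.

If $\sigma>0$, take also $\beta=\min\{\sigma,\gamma\}$ and $\eta=\sqrt{k/n}/4$.
Let $\omega=1$ and let $x$ be uniform on the $k$ points. Given $x=x_i$, let
$y=r_i\pm\theta_i\beta$ with probabilities $(1\pm\eta)/2$. Then $h_\theta$
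minimizes the risk. Its loss takes values in $\{0,2\beta\}$, so its variance is
at most $\sigma^2$. For any prediction at $x_i$, the conditional excess risks
under $\theta_i=1$ and $\theta_i=-1$ add up to at least $2\eta\beta$. The laws
of the sample for two vectors $\theta$ which differ in one coordinate have
relative entropy
\[
\frac nk\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac16 ,
\]
so by Pinsker's inequality their total variation distance is at most $1/2$.
Averaging over $\theta$ and $i$ shows that the expected excess risk is at least
$\eta\beta/2=\beta\sqrt{k/n}/8$.

The larger of the two bounds is at least
$(k\gamma/n+\sqrt{k/n}\min\{\sigma,\gamma\})/12$. Let $\gamma\to\gamma_k$ and
maximize over $k$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:minimax}.}
The lower bound is Proposition \ref{prop:lower}. For the upper bound use
Theorem \ref{thm:excess} with the first choice in (\ref{eq:psi}) and
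$s=\ln(en)$. We have $\rho_n(\sigma+1/n)\le\rho_n(\sigma)+1/n$, so by
(\ref{eq:floor}) every term is at most $C\rho_n(\sigma)\ln^3n$. For a convex
loss apply the theorem with $m=\lceil n/2\rceil$ in place of $n$. This uses
$2m-1\le n$ observations, and $\psi_m\le2\psi_n$ for both choices in
(\ref{eq:psi}). \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
The first statement follows from Theorem \ref{thm:minimax} with $\sigma=0$ and
Proposition \ref{prop:disc} (i) and (ii).

Under the additional assumption, Proposition \ref{prop:disc} (iii) gives
$\gamma_k\asymp k^{-1/p}$. In particular (\ref{eq:power}) holds. For the upper
bound put $\sigma_0=\max\{\sigma,1/n\}$ and use Theorem \ref{thm:excess} with
the second choice in (\ref{eq:psi}) and $s=\ln(e/\sigma_0)$, halving the sample
size as above for a convex loss. Then
\[
\sigma_0\sqrt s+e^{-s}\le C\sigma_0^{1-p/2},\qquad s/n\le Cn^{-1/p}.
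\]
Observe also that
\begin{equation}\label{eq:small}
t^{1-p/2}/\sqrt n\le n^{-1/p}\quad\text{for }0\le t\le n^{-1/p},
\end{equation}
which allows us to replace $\sigma_0$ by $\sigma$. This gives the upper bound
in (\ref{eq:exact}).

For the lower bound, the choice $k=n$ shows that $\rho_n(\sigma)\ge cn^{-1/p}$.
By (\ref{eq:small}) this suffices if $\sigma\le n^{-1/p}$. Otherwise the choice
$k=\lfloor\sigma^{-p}\rfloor$ gives
$\rho_n(\sigma)\ge c\sigma^{1-p/2}/\sqrt n$. Now apply Proposition
\ref{prop:lower}. \qed

\section{Implementation by weighted empirical risk minimization}
\label{sec:oracle}

Weighted ERM cannot distinguish a class from its convex hull. Passing to the
hull may increase the covering numbers enormously, but it leaves the
discrepancy unchanged. This is the reason for both parts of Theorem
\ref{thm:oracle}.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:oracle}.}
(i) We implement the algorithm of Section \ref{sec:svp} for the class
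$\conv\cF$. For each of the $O(\ln n)$ values $\lambda=\lambda(\tau)$ we have
to minimize $R_\lambda$ to within $1/n$. We do this by playing a no-regret
algorithm against best responses \cite{FrSc}. In round $t$ call weighted ERM
with weights $w_t\in W_\lambda$, and let $y_t\in[0,1]^n$ be the values of the
answer on the sample. Update $w_t$ by projected gradient ascent on
$w\mapsto\langle w,y_t\rangle$. The set $W_\lambda$ has diameter at most
$\sqrt2$, and $|y_t|\le\sqrt n$. With the usual constant step size the regret
after $M$ rounds is therefore at most $\sqrt{2nM}$ \cite{Zinkevich}. For
$M=2n^3$ and the vector $y$ of values of any member of $\conv\cF$ we get
\[
R_\lambda\Big(\frac1M\sum_ty_t\Big)\le\frac1M\sum_t\langle w_t,y_t\rangle+\frac1n
\le\frac1M\sum_t\langle w_t,y\rangle+\frac1n\le R_\lambda(y)+\frac1n .
\]
So the uniform mixture of the answers is the required approximate minimizer.
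The risk bound follows from Theorem \ref{thm:excess}, as in the proof of
Theorem \ref{thm:minimax}. Finally
$n\rho_n(\conv\cF,0)\le D_n(\conv\cF)=D_n(\cF)$.

(ii) Let $B_n$ refer to $\conv\cF$, so that $B_n\ge cD_n(\cF)/\ln n$ by
Proposition \ref{prop:disc}. We may assume that $B_n>1$, since otherwise the
claim is trivial. Choose $k\le n$ points $x_i$ which are $\gamma$-shattered by
$\conv\cF$, with $k\gamma\ge B_n-1/2$. Then $k\ge2$ and
$(k-1)\gamma\ge B_n-1$. Let $\mu$ give mass $1/(8n)$ to each of
$x_2,\dots,x_k$ and the rest to $x_1$. Put
\[
\mathcal G=\tfrac12(\cF-\cF),\quad\varepsilon=\frac{(k-1)\gamma}{40n},\quad
\cF'=\Big\{\frac{1+g-P(g,\mu)}2:g\in\mathcal G\Big\}\cup\Big\{\frac12-\varepsilon\Big\}.
\]
The constant $1/2-\varepsilon$ is optimal, and every other member of $\cF'$ has
excess risk $\varepsilon$. Each member of $\cF'$ is $g/2$ plus a constant in
$[0,1]$, for some $g\in\mathcal G$. Since $0,1\in\cF$, the seminorm of $\cF$
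satisfies $|\sum_i\xi_i|\le2\|\xi\|_\bx$. It follows that the seminorm of
$\cF'$ is at most twice that of $\cF$, and the same is true of the
discrepancies.

By Markov's inequality, with probability at least $3/4$ the sample misses at
least half of the points $x_2,\dots,x_k$. In this case Lemma \ref{lem:cube}
provides $g\in\conv\mathcal G$ which equals $\gamma$ at these missed points and
$0$ at all other $x_i$. Then $P(g,\mu)\ge(k-1)\gamma/(16n)>2\varepsilon$. So
$(1+g-P(g,\mu))/2$ is a mixture of suboptimal members of $\cF'$ which is
strictly less than $1/2-\varepsilon$ at every sample point. Whatever the
weights are, one of its components has a smaller weighted empirical risk than
the optimal constant. The constant is therefore never returned, and every
mixture of answers has excess risk $\varepsilon\ge(B_n-1)/(40n)$. \qed

\medskip
For an example let $n$ be a power of two, and let $\cF$ consist of the $2n$
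functions $(1\pm h)/2$ on $n$ points, where $h$ is a row of the
Sylvester--Hadamard matrix. By orthogonality $\conv\cF$ contains a cube of side
$1/\sqrt n$, so $B_n\ge\sqrt n/2$. The class $\cF'$ has $O(n^2)$ members, and
exact SVP learns it at the rate $(\ln n)/n$ by Theorem \ref{thm:mp}. Methods
which mix the answers of weighted ERM remain at $1/\sqrt n$, however many calls
they make.

\section{Application to numerical integration}\label{sec:quad}

Bounds on discrepancy are classically used to construct point sets whose
averages approximate integrals better than those of random points. Theorem
\ref{thm:eb} implies that random points reach nearly the same accuracy once
they are given suitable nonnegative weights. Results of this kind, with weights
of either sign, are known for balls in reproducing kernel Hilbert spaces
\cite{Bach} and in Sobolev spaces \cite{KS}. The following one holds for an
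arbitrary symmetric class.

\begin{corollary}
Let $\cH=\cF$ be closed under $f\mapsto1-f$, let $\mu$ be any law and let
$n\ge2$. With probability at least $1-\delta$ there is a probability vector $w$
such that
\[
\sup_{f\in\cF}\Big|P(f,\mu)-\sum_iw_if(Z_i)\Big|\le
C\,\frac{D_n\ln^3n+\ln(2/\delta)}n .
\]
If $D_k\le Ak^a$ for all $k$, where $0<a<1/2$, then $D_n\ln^3n$ can be replaced
by $n^a$.
\end{corollary}

\begin{proof}
Call the right side $\varepsilon$. Apply Theorem \ref{thm:eb} to $\conv\cF$,
and for each $f$ take $b=\max_if(Z_i)$. The function $\max\{f,b\}$ is constant
on the sample. With Proposition \ref{prop:disc} (i) we obtain
\[
\sup_{f\in\conv\cF}\ \min_w\Big(P(f,\mu)-\sum_iw_if(Z_i)\Big)\le\varepsilon .
\]
By the minimax theorem one vector $w$ serves for all $f$. Replacing $f$ by
$1-f$ gives the other side.
\end{proof}

For halfspaces in $\R^d$, $d\ge2$, the error is $O(n^{-1/2-1/(2d)})$ at fixed
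confidence. This is the order achieved by optimally chosen point sets
\cite{Alexander,Matousek}.

The corollary also explains why a small variance helps. The good weights depend
on $\mu$, and the learner does not know them. But a loss which is constant has
the same average under all weights. By preparing for the worst weights the
learner therefore loses nothing against a competitor of zero variance, and it
gains the accuracy of the best ones.

\section{Conclusion}

When the optimal loss has zero variance, the difficulty of learning a convex
class is measured by its discrepancy. Sample variance penalization, with a
suitable weight on the penalty, is minimax optimal up to logarithmic factors
for every class and every level of the variance. For a non-convex class the
discrepancy also describes how much of this advantage can be guaranteed by
weighted empirical risk minimization.

Several questions remain. For general classes our bounds differ by a factor
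$\ln^3n$, and we do not know the correct power. The lower bounds concern the
worst admissible loss and the worst distribution, so particular problems may be
easier, and it would be useful to select the penalty from the data alone. We
have not analyzed the cost of the averaging step for general convex losses.
Finally, the lower bound in Theorem \ref{thm:oracle} is specific to weighted
empirical risk minimization. It would be interesting to find natural classes
for which it extends to all efficient algorithms.

\end{document}
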